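# Exact Data Exponents for Fast Inversion of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An ODE inverse problem can be statistically easy and still require exponentially many forward solves. We determine how much data removes this obstacle, and how the amount depends on what the solver returns. We take the worst case over possibly time-dependent vector fields, of any dimension, that are affine in $n$ bounded parameters and have bounded speed, Lipschitz constant $L$ and one-sided Lipschitz constant $\mu$. The initial value is known, and the full state is observed with Gaussian noise at $M$ equidistant times in $[0,T]$. The goal is a parameter that reproduces the true trajectory to a fixed small accuracy.

With unlimited computation, $M$ polynomial in $n$ and $T$ suffices. If the solver is a black box that returns the solution and its exact parameter derivatives, the number of solves drops from exponential in $n$ to polynomial at $M\approx e^{2\max(\Lambda,0)T}$. Here $\Lambda=\mu+\sqrt{L^2-\mu^2}$ for $\mu\le L/\sqrt2$, and $\Lambda=\sqrt2L$ otherwise. If the solver returns the cheap Jacobian estimator of Kersting et al. (2020) instead, the drop occurs at $M\approx e^{2\max(\mu,0)T}$. Further access to the vector field cannot lower this second exponent. This holds unconditionally for query algorithms and, unless NP = RP, for polynomial-time algorithms that are given its formula. The sign $\approx$ hides factors polynomial in $n$ and subexponential in $T$.

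## 1. Introduction

Fitting an ordinary differential equation (ODE) to data usually means solving it for many trial parameters. Likelihood-free methods treat each solve as a call to a black box (Cranmer et al., 2020). Kersting et al. (2020) argued that this wastes information. For vector fields that are linear in the parameters, they assembled a Jacobian estimator $J$ from quantities that the solver computes anyway. Their experiments support the hypothesis that $J$ saves many solves.

Their analysis treats $J$ as an approximation of the true Jacobian, with an error bound that does not vanish with the step size. This leaves the underlying question open: when is fast inversion possible at all, and how much does opening the black box help?

We answer this question at the exponential scale. The deciding resource is the number $M$ of observations. Unlimited computation needs few observations. A fast method must also resolve the early part of the trajectory, where the effect of the parameters can be exponentially small. How well it must do so depends on its access to the ODE:

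| Access to the ODE | Observations needed | $\mu=L$ | $\mu=0$ |
|---|---|---|---|
| Unlimited solves | polynomial | polynomial | polynomial |
| Polynomially many solves with $J$ | $e^{2\max(\mu,0)T}$ | $e^{2LT}$ | polynomial |
| Polynomially many solves with exact derivatives | $e^{2\max(\Lambda,0)T}$ | $e^{2\sqrt2LT}$ | $e^{2LT}$ |

The entries are worst cases over the class in Section 2, up to factors $\mathrm{poly}(n)e^{o(T)}$. That class consists of fully observed, parameter-affine, possibly time-dependent systems of any dimension.

**Contributions** There are three contributions. *Firstly*, we give an algorithm that attains the last two rows with $O(n^2\log M)$ solves (Theorem 2). It needs neither a warm start nor identifiability, and its error bound does not depend on the state dimension. *Secondly*, we prove that both exponents are optimal among all algorithms with the respective access (Theorem 3). Unless NP = RP, the exponent attained by $J$ is optimal among all polynomial-time algorithms (Theorem 4). *Thirdly*, we show that these barriers are purely computational, and that they also obstruct posterior sampling (Theorem 5).

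## 2. Problem Setting

Let $\Theta$ be the closed Euclidean unit ball of $\mathbb R^n$. For $\theta\in\Theta$, let $x_\theta:[0,T]\to\mathbb R^d$ solve
$$\dot x(t)=f(t,x(t),\theta),\qquad x(0)=x_0 .\tag{1}$$

**Assumption 1.** $f(t,x,\theta)=f_0(t,x)+F(t,x)\theta$, where $f_0$, $F$ and their $x$-derivatives are continuous.

This is the assumption of Kersting et al. (2020), with an offset and time dependence allowed.

**Assumption 2.** For all $t$, $x$ and $\theta\in\Theta$, the matrix $A=\partial_xf(t,x,\theta)$ satisfies $\|A\|\le L$ and $\langle u,Au\rangle\le\mu|u|^2$ for all $u$. Here $-L<\mu\le L$.

The case $\mu=L$ is a plain Lipschitz condition. The flow is nonexpansive if $\mu=0$ and contractive if $\mu<0$.

**Assumption 3.** $|f(t,x_\theta(t),\theta')|\le B$ for all $t$ and all $\theta,\theta'\in\Theta$.

From now on we choose the units of time and state so that $L=B=1$, and we assume $T\ge1$. The data are
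$$z_i=x_{\theta^*}(t_i)+\sigma\xi_i,\qquad t_i=iT/M,\quad i=1,\dots,M,\tag{2}$$
with independent $\xi_i\sim\mathcal N(0,I_d)$. An *instance* consists of a vector field satisfying Assumptions 1–3 and a true parameter $\theta^*\in\Theta$.

An algorithm returns some $\hat\theta\in\Theta$. Its *error* is $\|x_{\hat\theta}-x_{\theta^*}\|$. Norms and inner products of functions are those of $L^2(0,T;\mathbb R^d)$, and matrices carry the operator norm.

The algorithm knows the data, $x_0$, and the numbers $n,d,T,M,\sigma,\mu$. It learns about $f$ through one of three kinds of query.

- A **black-box solve** at $\theta\in\Theta$ returns the curve $x_\theta$ and its true Jacobian $D_\theta=\partial_\theta x_\theta$. In the lower bounds it also returns all higher $\theta$-derivatives.
- A **$J$-solve** at $\theta\in\Theta$ returns $x_\theta$ and
$$J_\theta(t)=\int_0^tF(s,x_\theta(s))\,ds.\tag{3}$$
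- An **open-box query** is either of these solves, or an evaluation of $f_0$, $F$ and their derivatives at any point $(t,x)$.

The first model covers random search, random-walk Metropolis and approximate Bayesian computation. It also covers Newton's method and Hamiltonian Monte Carlo with exact derivatives, for any loss on the trajectory. It does not allow perturbing the state or restarting from a different one.

Equation (3) is the continuous-time form of the estimator of Kersting et al. (2020). Their matrix applies a kernel quadrature rule to $F-F(x_0)$ along the computed solution. Adding the contribution $tF(x_0)$ of the prior mean gives a quadrature of (3). No derivative of $f$ is involved.

Finally, put
$$a_0=\min(\mu,1/\sqrt2),\qquad\beta_0=\sqrt{1-a_0^2},\qquad\Lambda=a_0+\beta_0,$$
and define the two exponents
$$\kappa_J=\max(\mu,0),\qquad\kappa_B=\max(\Lambda,0).\tag{4}$$
We have $\kappa_B>\kappa_J$ whenever $\mu>-1/\sqrt2$. Otherwise both vanish.

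## 3. Discounted Gradient Estimators

We treat both kinds of solve together. Each comes with an exponent $\kappa$ and a matrix function $Z_\theta$:
$$\begin{aligned}
&\text{black-box solves:}&&\kappa=\kappa_B,&&Z_\theta=D_\theta,\\
&J\text{-solves:}&&\kappa=\kappa_J,&&Z_\theta(t)=\int_0^te^{-r(t-s)}F(s,x_\theta(s))\,ds,\quad r=T/4.
\end{aligned}\tag{5}$$
The second matrix is a fixed linear transform of $J_\theta$, namely
$$Z_\theta(t)=J_\theta(t)-r\int_0^te^{-r(t-s)}J_\theta(s)\,ds .$$
It uses the same evaluations of $F$ with different quadrature weights. If $\mu=1$, one may also take $r=0$, so that $Z_\theta=J_\theta$.

Set $\lambda=\kappa+2/T$. For any function $y$, write $\tilde y(t)=e^{-\lambda t}y(t)$. The next lemma says that, after discounting, the trajectory error predicted by $Z_\theta$ is positively correlated with the actual one. This holds however far $\theta$ is from $\theta^*$.

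**Lemma 1.** *Under Assumptions 1 and 2, let $\theta,\theta^*\in\Theta$, $e=x_\theta-x_{\theta^*}$ and $w=Z_\theta(\theta-\theta^*)$. For both choices in (5),*
$$\langle\tilde w,\tilde e\rangle\ge\gamma\big(\|\tilde e\|^2+\|\tilde w\|^2\big),\qquad\gamma=\frac1{40T^2}.\tag{6}$$

*Proof.* See Supplement A. ∎

We allow for numerical error. Suppose that the solver deterministically returns $m_i$ and $Z_i$ with
$$|m_i-x_\theta(t_i)|\le\tau,\qquad\|Z_i-Z_\theta(t_i)\|\le\tau,\qquad i=1,\dots,M,\tag{7}$$
for a tolerance $\tau\in[0,1]$. Define
$$\hat E(\theta)=\frac T{2M}\sum_{i=1}^Me^{-2\lambda t_i}|m_i-z_i|^2,\qquad
\hat g(\theta)=\frac TM\sum_{i=1}^Me^{-2\lambda t_i}Z_i^\top(m_i-z_i).\tag{8}$$
These have the form of the negative log-likelihood and gradient estimator of Kersting et al. (2020), with a variance proportional to $e^{2\lambda t_i}$.

## 4. Fast Inversion Above the Thresholds

### 4.1 Algorithm

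With $J$-solves, $-\hat g$ need not be a descent direction for $\hat E$. By Lemma 1, however, it identifies a half-space containing $\theta^*$ until the discounted error is comparable to the noise. We therefore insert it into the ellipsoid method. Queries are rounded to the grid
$$G=\Theta\cap(M\sqrt n)^{-1}\mathbb Z^n ,$$
which lets us reuse the same data in every step.

> **Algorithm 1** Inversion by discounted cuts
>
> 1. Initialize the ellipsoid $\mathcal E=\Theta$.
> 2. Repeat Lines 3–5 for $\lfloor2n(n+1)\log M\rfloor+1$ rounds.
> 3. Let $c$ be the center of $\mathcal E$. If $|c|>1$, set $g=c$.
> 4. Otherwise round each coordinate of $c$ toward zero to get $\theta\in G$. Solve at $\theta$, record $\hat E(\theta)$, and set $g=\hat g(\theta)$.
> 5. If $g=0$, leave the loop. Otherwise replace $\mathcal E$ by the smallest ellipsoid containing $\{\theta'\in\mathcal E:\langle g,\theta'-c\rangle\le0\}$.
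> 6. Return the queried parameter $\hat\theta$ with the smallest $\hat E$.

**Theorem 2.** *Let Assumptions 1–3 and (7) hold, and let $M\ge2$ and $\alpha\in(0,1)$. Algorithm 1 uses at most $2n(n+1)\log M+1$ solves. With probability at least $1-\alpha$,*
$$\|x_{\hat\theta}-x_{\theta^*}\|\le CT^{5/2}e^{\kappa T}\left(\sigma\sqrt{\frac{n\log M+\log(1/\alpha)}M}+\frac{T^2}M+\tau\right).\tag{9}$$
*Here $C$ is an absolute constant, $\kappa=\kappa_J$ for $J$-solves, and $\kappa=\kappa_B$ for black-box solves.*

*Proof.* See Supplement B. ∎

For fixed noise level, accuracy and confidence, and sufficiently accurate solves, it is thus enough to take $M$ of order $nT^6\log(2n)\,e^{2\kappa T}$.

### 4.2 Computational Cost

Apart from the solve, one round takes $O(Mdn+n^2)$ arithmetic operations.

The $J$-solves are also affordable if $f$ is $L_t$-Lipschitz in time. Consider Euler's method with step $\Delta\le1/T$. Its local error is at most $(1+L_t)\Delta^2/2$, and its step map has Lipschitz constant at most $(1+2\mu\Delta+\Delta^2)^{1/2}$. Freezing $F$ on each step in (5) therefore gives
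$$\tau=O\big((1+L_t)T^2e^{\kappa_JT}\Delta\big).$$
If $M\ge e^{2\kappa_JT}$, the tolerance $\tau=1/M$ costs a number of vector field evaluations that is polynomial in $M$, $T$ and $L_t$.

## 5. Lower Bounds Below the Thresholds

### 5.1 Number of Solves

**Theorem 3.** *Fix $\mu\in(-1,1]$ and $\sigma>0$. Consider either*

*(i) black-box solves and a number $0<\kappa<\kappa_B$, or*

*(ii) open-box queries and a number $0<\kappa<\kappa_J$.*

*There are $c,n_0,T_0>0$, depending only on $\mu,\sigma,\kappa$, with the following property. Let $n\ge n_0$, $T\ge T_0$ and $M\le e^{2\kappa T}$. For every randomized algorithm with at most $e^{cn}$ exact queries, there is a $C^\infty$ instance with $d=n+1$ on which its error exceeds $1/200$ with probability at least $3/4$.*

*In case (i), also $|\hat\theta-\theta^*|\ge1/2$ with that probability, although the instance satisfies*
$$|\theta-\theta'|\le625\,\|x_\theta-x_{\theta'}\|\qquad\text{for all }\theta,\theta'\in\Theta.\tag{10}$$

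*Proof.* See Supplement C. ∎

Theorems 2 and 3 together determine both exponents. By (10), the black-box barrier persists for problems that are well posed.

The formula for $\Lambda$ comes from a planar calculation. Let $\rho(t)=e^{(a+\beta)t}$, and consider the two complex equations
$$\dot\zeta=(a\mp i\beta)\zeta+\beta(1+i)\rho .$$
They have the same forcing. The first is solved by $\zeta=\rho$ and the second by $\zeta=i\rho$, so reversing the rotation turns the response by a right angle.

We build a vortex that rotates one way near its center and the other way further out. Almost all trial parameters stay near the center, where their responses reveal nothing about $\theta^*$. The true parameter reaches the outer region. There its response is turned onto a fixed axis, which also reveals nothing. Assumption 2 restricts the construction to $a\le\mu$ and $a^2+\beta^2\le1$. The largest growth rate $a+\beta$ under these constraints is $\Lambda$.

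As an example, take $\mu=0$, $\sigma=1$, $T=\log n$ and $M=\lceil n^{5/4}\rceil$, and use the instances of Theorem 3(i) with $\kappa=3/4$. By (9) and (10), $O(n^2\log n)$ $J$-solves estimate $\theta^*$ consistently as $n\to\infty$. Every black-box method needs $e^{\Omega(n)}$ solves to do so.

### 5.2 Running Time

An algorithm might inspect the formula of $f$ instead of querying it. Under a standard complexity assumption, this does not improve the exponent.

**Theorem 4.** *Let $0<\kappa<\mu\le1$ and $\sigma=1$. Consider a randomized algorithm that receives a formula for $f$ and can read the data to any precision. Suppose that it runs in time polynomial in the formula length, $T$ and $M$. If its error is at most $1/200$ with probability at least $1/2$ on every instance with $M\ge e^{2\kappa T}$, then* NP = RP.

*Proof.* See Supplement D. ∎

The formulas needed consist of sums, products and compositions of piecewise polynomials. Their constants are rational numbers or exponentials of rational numbers.

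### 5.3 Posterior Sampling

The data contain enough information far below both thresholds.

**Theorem 5.** *For each $\sigma>0$ there is a constant $C_\sigma$ with the following property. Let Assumptions 1–3 hold, and let $M\ge C_\sigma nT(T+\log M)$. Then, for every $\theta^*\in\Theta$, one draw from the exact posterior under the uniform prior on $\Theta$ has error at most $1/200$ with probability at least $3/4$.*

*Proof.* See Supplement E. ∎

Suppose that $M$ satisfies the conditions of both Theorem 3 and Theorem 5, and take any sampler with at most $e^{cn}$ queries. On some instance, it succeeds with probability at most $1/4$, while a posterior draw succeeds with probability at least $3/4$. Its expected total variation distance from the posterior is therefore at least $1/2$.

## 6. Related and Future Work

**Approximate sensitivities** The estimator $J$ and the question of what it gains over black-box inference are due to Kersting et al. (2020). Dropping the dependence of regressors on the parameter is known in system identification as pseudo-linear regression. Its convergence is classically tied to positivity conditions (Ljung, 1977), and the $J$ part of Lemma 1 is an argument of that kind. Newey and Whitehead (2026) approximate sensitivities in data assimilation. Talitckii and Peet (2024) replace the solution map by Picard iterations.

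**Loss landscapes** Ribeiro et al. (2020) show that the smoothness of trajectory losses can deteriorate exponentially with the horizon. Hardt et al. (2018) prove an inequality of the same type as (6) for exact gradients in a class of linear systems. Exponentially weighted norms go back to Bielecki (1956). Cutting planes for nonconvex problems with such one-point structure appear in Lee and Valiant (2016). Zivanovic et al. (2026) use growing horizons and multiple shooting with differentiable simulators. Theorem 3(i) applies to growing horizons. Multiple shooting through vector field evaluations falls under Theorem 3(ii).

**Gradient matching** Smoothing the data and matching derivatives or integrals gives root-$M$ consistent estimators for a fixed, sufficiently regular and identifiable system (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). These are open-box methods. Schötz and Siebel (2024) prove statistical lower bounds for nonparametric ODE estimation, which do not involve a computational budget.

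**Computational barriers** Nickl and Wang (2024) obtain polynomial-time posterior computation for a nonlinear inverse problem with a suitable initializer. Bandeira et al. (2023) show that certain local MCMC methods can fail from a cold start. Hiding a random direction is a standard technique in oracle complexity (Nemirovski and Yudin, 1983). The idea that extra data can remove a computational barrier appears in Decatur et al. (2000). Our vortex uses the fact that rotation can change over many scales at small strain (John, 1961). We are not aware of earlier work that determines the exponents (4).

### Future Work

Our results concern the worst case, and individual systems may need far less data. The hard instances are time-dependent and have $d=n+1$, so the exponents for autonomous systems or fixed $d$ remain open. Hidden state components are not covered. Algorithm 1 also differs from the methods tested by Kersting et al. (2020) in its weights and its update rule, and we prove no convergence result for those methods. Finally, above the thresholds we obtain point estimates. Fast posterior sampling there is a separate question.

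## 7. Concluding Remarks

For fully observed, parameter-affine ODEs under Assumptions 1–3, we found the exact worst-case exponential rate at which fast inversion needs data. The rate is $2\kappa_B$ for black-box solvers, even with exact parameter derivatives of all orders. It falls to $2\kappa_J$ when the box is opened, and the cheap estimator $J$ already delivers this entire gain.

---

## A. Proof of Lemma 1

Write $h=\theta-\theta^*$ and $F=F(t,x_\theta(t))$, and put $g=f(t,x_\theta,\theta^*)-f(t,x_{\theta^*},\theta^*)$. Assumptions 1 and 2 give, pointwise in time,
$$\dot e=Fh+g,\qquad|g|\le|e|,\qquad\langle g,e\rangle\le\mu|e|^2.\tag{11}$$
Both inequalities persist after discounting. Also $e(0)=w(0)=0$.

### A.1 The Jacobian Estimator

Here $\dot w=-rw+Fh$. Let $k=\lambda+r$ and
$$(Ry)(t)=\int_0^te^{-k(t-s)}y(s)\,ds .$$
Young's inequality gives $\|R\|\le1/k$. Moreover,
$$1\le 2/T+T/4\le k\le3+T/4\le4T .$$
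By (11), $(\partial_t+k)(\tilde e-\tilde w)=r\tilde e+\tilde g$. Hence
$$\tilde w=\tilde e-R(r\tilde e+\tilde g),\qquad\|\tilde w\|\le\Big(1+\frac{r+1}k\Big)\|\tilde e\|\le3\|\tilde e\|.\tag{12}$$

Put $p=kR^*\tilde e$ and $q=\tilde e-p$. Then $p(T)=0$ and $\dot p=-kq$, so
$$\langle q,p\rangle=\frac{|p(0)|^2}{2k}\ge0 .$$
It follows that $\langle q,\tilde e\rangle\ge\|q\|^2$. Using (11) and (12),
$$\begin{aligned}
k\langle\tilde w,\tilde e\rangle&=k\|\tilde e\|^2-\langle r\tilde e+\tilde g,\tilde e-q\rangle\\
&=\lambda\|\tilde e\|^2-\langle\tilde g,\tilde e\rangle+r\langle\tilde e,q\rangle+\langle\tilde g,q\rangle\\
&\ge(\lambda-\mu)\|\tilde e\|^2+r\|q\|^2-\|\tilde e\|\,\|q\|\\
&\ge\Big(\lambda-\mu-\frac1{4r}\Big)\|\tilde e\|^2\ \ge\ \frac{\|\tilde e\|^2}T .
\end{aligned}$$
Since $k\le4T$ and $\|\tilde e\|^2+\|\tilde w\|^2\le10\|\tilde e\|^2$, this proves (6).

If $\mu=1$ and $r=0$, then $k=1+2/T\in[1,4T]$ and (12) still holds. It directly gives $k\langle\tilde w,\tilde e\rangle\ge(k-1)\|\tilde e\|^2$, and (6) follows in the same way.

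### A.2 The True Jacobian

We first prove a pointwise inequality. Let $e,w,g$ be vectors with $|g|\le|e|$ and $\langle g,e\rangle\le\mu|e|^2$. Put $s=a_0/\beta_0\le1$. Either $a_0=\mu$ or $s=1$, so $(1-s)\mu=(1-s)a_0$. Therefore
$$\begin{aligned}
\langle e-w,g\rangle&=(1-s)\langle e,g\rangle+\langle se-w,g\rangle\\
&\le(1-s)a_0|e|^2+\frac{|e|^2}{2\beta_0}+\frac{\beta_0}2|se-w|^2\\
&=\Big(a_0+\frac{\beta_0}2\Big)|e|^2+\frac{\beta_0}2|w|^2-a_0\langle e,w\rangle .
\end{aligned}\tag{13}$$
The last step uses $a_0^2+\beta_0^2=1$.

Now let $w=D_\theta h$. It solves $\dot w=Aw+Fh$ with $A=\partial_xf(t,x_\theta,\theta)$. Subtracting this from (11) yields
$$(\partial_t+\lambda)(\tilde e-\tilde w)=\tilde g-A\tilde w .$$
Take the inner product with $\tilde e-\tilde w$ and drop the nonnegative boundary term at $T$:
$$\lambda\|\tilde e-\tilde w\|^2\le\langle\tilde e-\tilde w,\tilde g\rangle+\langle\tilde w-\tilde e,A\tilde w\rangle .$$
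Apply (13) to the triples $(\tilde e,\tilde w,\tilde g)$ and $(\tilde w,\tilde e,A\tilde w)$. The right-hand side is then at most
$$\Lambda\big(\|\tilde e\|^2+\|\tilde w\|^2\big)-2a_0\langle\tilde e,\tilde w\rangle .$$
Rearranging gives
$$\langle\tilde e,\tilde w\rangle\ge\frac{\lambda-\Lambda}{2(\lambda-\Lambda+\beta_0)}\big(\|\tilde e\|^2+\|\tilde w\|^2\big).$$
Since $\lambda-\Lambda\ge2/T$ and $\beta_0\le1$, the factor is at least $1/(T+2)\ge\gamma$. ∎

## B. Proof of Theorem 2

We use two standard facts.

- A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Ku$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6).
- The smallest ellipsoid containing half of an ellipsoid in $\mathbb R^n$ has at most $e^{-1/(2(n+1))}$ times the volume of the whole (Grötschel et al., 1988, Chapter 3). For $n=1$ this is bisection.

### B.1 Discretization Error

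For a sequence $y=(y_i)$, let $Sy$ be the step function equal to $e^{-\lambda t_i}y_i$ on $(t_{i-1},t_i]$, where $t_0=0$. For a function $y$, apply $S$ to its values at the $t_i$. If $\tilde y$ is $K$-Lipschitz, then $\|Sy-\tilde y\|\le KT^{3/2}/M$.

Assumption 3 gives $|\dot e|\le2$ and $|e(t)|\le2t$. The derivative of $\tilde e$ is thus bounded by $2(1+\lambda t)e^{-\lambda t}\le2$.

Applying Assumption 3 with $\pm\theta'$ shows that $\|F\|\le1$ along solutions. For both choices in (5), this implies
$$\|\tilde Z_\theta(t)\|\le T,\qquad\|\partial_t\tilde Z_\theta(t)\|\le6T.\tag{14}$$
Indeed, $\lambda<4$ in both cases. For $J$-solves, $\|Z_\theta(t)\|\le t$ and $r\|Z_\theta(t)\|\le1$, so $\|\dot Z_\theta\|\le2$. For black-box solves, $\dot D_\theta=AD_\theta+F$ gives
$$\|D_\theta(t)\|\le te^{\kappa_Jt}.\tag{15}$$
As $\lambda\ge\kappa_J$, we get $\|\tilde D_\theta\|\le T$ and $\|\partial_t\tilde D_\theta\|\le(1+\lambda)T+1\le6T$.

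Write $y_\theta=S(m-x_{\theta^*})$ and $H_\theta u=S\big((Z_iu)_i\big)$ for $u\in\mathbb R^n$. Since $|h|\le2$, (7) and (14) yield
$$\|y_\theta-\tilde e\|\le\nu_1,\qquad\|H_\theta h-\tilde w\|\le\nu_1,\qquad\|H_\theta\|\le2T^{3/2},\tag{16}$$
where $\nu_1=\sqrt T\,(12T^2/M+2\tau)$.

### B.2 Noise

Rounding toward zero keeps a point in $\Theta$ and moves it by at most $1/M$. The grid cubes centered at the points of $G$ lie in the ball of radius $3/2$. Since the unit ball has volume at most $(2\pi e/n)^{n/2}$, we get $|G|\le(7M)^n$.

For $\theta\in G$, let $\Pi_\theta$ be the orthogonal projection onto the span of $y_\theta$ and the range of $H_\theta$. This space is deterministic and has dimension at most $n+1$. The linear map $\xi\mapsto\sigma S\xi$ has norm at most $\sigma\sqrt{T/M}$. Hence $\|\Pi_\theta\sigma S\xi\|$ is Lipschitz in $\xi$ with that constant, and its mean is at most $\sigma\sqrt{T(n+1)/M}$.

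By Gaussian concentration and a union bound, with probability at least $1-\alpha$,
$$\max_{\theta\in G}\|\Pi_\theta\sigma S\xi\|\le\nu_2:=\sigma\sqrt{T/M}\left(\sqrt{n+1}+\sqrt{2n\log(7M)+2\log(1/\alpha)}\right).\tag{17}$$
We work on this event and put $\nu=\nu_1+\nu_2$.

### B.3 Validity of the Cuts

Call $\theta\in G$ *bad* if $\|\tilde e\|>4\nu/\gamma$. For a bad $\theta$, let $Q^2=\|\tilde e\|^2+\|\tilde w\|^2$, so that $\nu<\gamma Q/4$.

By (8), $\hat g(\theta)=H_\theta^*(y_\theta-\Pi_\theta\sigma S\xi)$. The vector in parentheses is within $\nu$ of $\tilde e$. Lemma 1 and (16) therefore give
$$\langle\hat g(\theta),h\rangle\ge\gamma Q^2-\sqrt2\,\nu Q-\nu^2\ge\frac{\gamma Q^2}2,\qquad|\hat g(\theta)|\le4T^{3/2}Q.$$
In particular $\hat g(\theta)\ne0$, and
$$\frac{\langle\hat g(\theta),\theta-\theta^*\rangle}{|\hat g(\theta)|}\ge\frac{\gamma Q}{8T^{3/2}}\ge\frac{\nu_1}{2T^{3/2}}\ge\frac6M.\tag{18}$$

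Let $U=\theta^*+(\Theta-\theta^*)/M\subset\Theta$. Its points are within $2/M$ of $\theta^*$, and its volume is $M^{-n}\operatorname{vol}(\Theta)$. A cut from Line 3 of Algorithm 1 removes no point of $\Theta$. A cut from Line 4 at a bad $\theta$ removes no point of $U$, by (18) and $|c-\theta|\le1/M$.

Suppose that all queried parameters were bad. Then the loop would run to its end, and the final ellipsoid would contain $U$. But that ellipsoid has volume less than $M^{-n}\operatorname{vol}(\Theta)$. Hence some queried parameter $\theta^\circ$ is not bad.

### B.4 Selection

For $\theta\in G$,
$$2\hat E(\theta)-\|\sigma S\xi\|^2=\|y_\theta\|^2-2\langle y_\theta,\sigma S\xi\rangle,\qquad|\langle y_\theta,\sigma S\xi\rangle|\le\nu_2\|y_\theta\| .$$
Thus $\hat E(\hat\theta)\le\hat E(\theta^\circ)$ implies $(\|y_{\hat\theta}\|-\nu_2)^2\le(\|y_{\theta^\circ}\|+\nu_2)^2$, and so
$$\|y_{\hat\theta}\|\le\|y_{\theta^\circ}\|+2\nu_2.\tag{19}$$
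By (16), the discounted error of $\hat\theta$ is at most $4\nu/\gamma+2\nu\le162T^2\nu$. Removing the discount costs a factor of at most $e^{\lambda T}=e^2e^{\kappa T}$. Inserting $\nu_1$ and $\nu_2$ proves (9). ∎

## C. Proof of Theorem 3

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. All instances below have state $x=(X,y)\in\mathbb R^n\times\mathbb R$ and start at the origin.

### C.1 Preliminary Lemma

**Lemma 6.** *Consider instances indexed by unit vectors $v\in\mathbb R^n$, with $\theta^*=v$, and let $\eta\in(0,1)$. Assume the following.*

*(a) Every query has a default answer and an associated vector $u$ with $|u|\le1$, both independent of $v$. The default answer is correct whenever $|\langle v,u\rangle|<\eta$.*

*(b) There is a curve $\bar x$, independent of $v$, with $\sum_i|x_{\theta^*}(t_i)-\bar x(t_i)|^2\le\sigma^2/16$.*

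*Then, for every algorithm with at most $N$ queries, there is a $v$ with*
$$\mathbb P\big(|\langle v,\hat\theta\rangle|\ge\eta\big)\le\tfrac18+2(N+1)e^{-n\eta^2/2}.$$

*Proof.* Draw $v$ uniformly from the sphere. By Pinsker's inequality, two Gaussians with covariance $\sigma^2I$ and means at distance $s$ have total variation distance at most $s/(2\sigma)$. By (b), replacing the data with $\bar x(t_i)+\sigma\xi_i$ thus changes any probability by at most $1/8$.

Run the algorithm on these replacement data with the default answers. Its query vectors and its output are then independent of $v$. For fixed $|u|\le1$,
$$\mathbb P\big(|\langle v,u\rangle|\ge\eta\big)\le2e^{-n\eta^2/2}$$
(Ball, 1997, Lemma 2.2). Outside an event of probability at most $2(N+1)e^{-n\eta^2/2}$, all query vectors and the output therefore satisfy $|\langle v,\cdot\rangle|<\eta$. In that case, induction over the queries and (a) show that the run with true answers is the same run. This proves the bound on average over $v$, and hence for some $v$. ∎

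For $N\le e^{n\eta^2/4}$ and $n\ge n_0(\eta)$, the bound is at most $1/4$. It remains to construct the two families.

### C.2 Black-Box Solves

**Constants.** Since $\Lambda>\kappa>0$, we have $|a_0|\le1/\sqrt2\le\beta_0$. Take $a$ slightly below $a_0$, then $\beta$ slightly below $\sqrt{1-a^2}$, and then $\varepsilon\in(0,1/20]$ small. This can be done so that
$$\ell:=a+\beta>\kappa,\qquad\beta\ge0.6,\qquad a+2\varepsilon\le\mu,\qquad\sqrt{a^2+\beta^2}+2\varepsilon\le1.\tag{20}$$
Note that $\ell\le\sqrt2$. Put
$$\eta=e^{-6/\varepsilon},\qquad t_*=2+4/\varepsilon,\qquad\delta=e^{-\ell T}/15,$$
and assume $T\ge t_*+1$.

**Construction.** Define
$$\rho(t)=\delta\chi(t)e^{\ell t},\qquad\omega(t)=2\chi\big(\varepsilon(t-2)/4\big)-1,\qquad\psi(s)=\chi\big(1+\tfrac\varepsilon6\log s\big),$$
with $\psi(0)=0$. Then $\omega=-1$ for $t\le2$, $\omega=1$ for $t\ge t_*$, and $|\dot\omega|\le\varepsilon$. Likewise $\psi=0$ on $[0,\eta]$, $\psi=1$ on $[1,\infty)$, and $|s\psi'(s)|\le\varepsilon/3$.

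With $i$ the imaginary unit, let
$$p(t)=\frac{1+i}{1-i\omega(t)},\qquad c_0=a-i\beta,\qquad c_1(t)=a+i\beta\omega(t)+\frac{\dot p(t)}{p(t)}.$$
We have $1\le|p|\le\sqrt2$ and $|\dot p/p|\le\varepsilon$. For $t\le2$, $p=1$ and $c_1=c_0$. For $t\ge t_*$, $p=i$.

For $\zeta\in\mathbb C$, set
$$\Gamma(t,\zeta)=c_0+\psi\big(|\zeta|/\rho(t)\big)\big(c_1(t)-c_0\big),$$
read as $\Gamma=c_0$ for $t\le2$. This function is $C^\infty$.

Given a unit vector $v$, let the subscript $\perp$ denote projection onto $v^\perp$, and put $\zeta=\langle v,X\rangle+iy$. In the orthogonal coordinates $(X_\perp,\zeta)$, the ODE is
$$\begin{aligned}
\dot X_\perp&=aX_\perp+(\dot\rho-a\rho)\,\theta_\perp,\\
\dot\zeta&=\Gamma(t,\zeta)\,\zeta+(\dot\rho-c_0\rho)\,\langle v,\theta\rangle.
\end{aligned}\tag{21}$$

**Assumptions.** Assumption 1 is clear.

The real derivative of $\zeta\mapsto\Gamma\zeta$ is multiplication by $\Gamma$ plus a term of norm at most
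$$|c_1-c_0|\,\sup_s|s\psi'(s)|\le3\cdot\varepsilon/3=\varepsilon .$$
Moreover, $\Gamma$ is within $\varepsilon$ of $a+i\beta\bar\omega$ for some $\bar\omega\in[-1,1]$. The derivative therefore has norm at most $\sqrt{a^2+\beta^2}+2\varepsilon$ and symmetric part at most $a+2\varepsilon$. The other diagonal block is $aI$. Assumption 2 now follows from (20).

Next, $f_0(t,0)=0$ and $\|F(t)\|\le|\dot\rho|+\rho\le5\delta e^{\ell t}$. Since $\ell-(a+2\varepsilon)\ge1/2$,
$$|x_\theta(t)|\le\int_0^te^{(a+2\varepsilon)(t-s)}\,5\delta e^{\ell s}\,ds\le10\delta e^{\ell t}.$$
Thus $|f(t,x_\theta(t),\theta')|\le15\delta e^{\ell t}\le1$, which is Assumption 3.

**Answers.** Let $|\langle v,\theta\rangle|<\eta$. Along $\zeta=\rho\langle v,\theta\rangle$ we have $\Gamma=c_0$. Substitution into (21) and uniqueness show that
$$x_\theta(t)=(\rho(t)\theta,\,0).\tag{22}$$
This formula holds on a neighborhood of $\theta$ and does not involve $v$. It fixes the solution and all its $\theta$-derivatives. So condition (a) of Lemma 6 holds with $u=\theta$.

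**Data.** For $\theta=v$, we claim that $X_\perp=0$ and $\zeta=\rho p$. For $t\le2$ this is the computation just made. For $t\ge2$, the bound $|p|\ge1$ gives $\Gamma=c_1$ along the claimed solution. Also $\dot\rho=\ell\rho$ and $\ell-c_0=\beta(1+i)$. The second line of (21) becomes
$$\ell p+\dot p=(a+i\beta\omega)p+\dot p+\beta(1+i).$$
This is the identity $\beta(1-i\omega)p=\beta(1+i)$, which holds by the definition of $p$. Hence
$$x_{\theta^*}(t)=\rho(t)\big(\operatorname{Re}p(t)\,v,\ \operatorname{Im}p(t)\big).$$

Take $\bar x=(0,\rho\operatorname{Im}p)$. Since $\operatorname{Re}p=0$ after $t_*$, the sum in condition (b) is at most
$$2M\delta^2e^{2\ell t_*}\le2e^{2\ell t_*}e^{-2(\ell-\kappa)T}.$$
This is at most $\sigma^2/16$ once $T\ge T_0$.

**Conclusion.** By Lemma 6 with $c=\eta^2/4$, there is a $v$ for which $|\langle v,\hat\theta\rangle|<\eta$ with probability at least $3/4$. On this event $|\hat\theta-v|\ge1-\eta\ge1/2$. By (22), the last coordinate of $x_{\hat\theta}$ vanishes. On $[T-1,T]$, the last coordinate of $x_{\theta^*}$ equals
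$$\rho(t)\ge e^{-\sqrt2}/15>0.016 .$$
The error therefore exceeds $1/200$.

To prove (10), let $e=x_\theta-x_{\theta'}$. On $[T-1,T]$, the first $n$ coordinates of $\dot e$ equal $\beta\rho\,(\theta-\theta')$ up to a term of norm at most $|e|$. Integrate by parts against the hat function $\phi(t)=\min(t-T+1,\,T-t)$ on this interval. Since $\int\phi=1/4$,
$$0.6\cdot0.016\cdot\tfrac14\,|\theta-\theta'|\le\int_{T-1}^T(|\dot\phi|+\phi)\,|e|\,dt\le\tfrac32\|e\| .$$
This is (10).

### C.3 Open-Box Queries

**Construction.** Here $0<\kappa<\mu$. Choose rational numbers $\ell>\kappa$ and $\varepsilon>0$ with $\ell+\varepsilon\le\mu$. Let $b:\mathbb R^n\to[0,1]$ be $C^1$ and $L_b$-Lipschitz, and put $\delta=L_be^{-\ell T}/(2\varepsilon)$. Consider
$$\dot X=\delta\chi'(t)\,\theta,\qquad\dot y=\ell y+\tfrac12e^{-\ell T}\chi(t-1)\,b(X/\delta).\tag{23}$$
The state Jacobian has norm at most $\ell+\varepsilon\le\mu$, so Assumptions 1 and 2 hold. The solution is
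$$x_\theta(t)=\big(\delta\chi(t)\theta,\ b(\theta)\bar y(t)\big),\qquad\bar y(t)=\tfrac12e^{-\ell T}\int_0^te^{\ell(t-s)}\chi(s-1)\,ds.$$
Along it, $0\le\dot y\le1/2$. Assumption 3 therefore holds if $\delta\le1/4$.

Suppose that $b(\theta^*)=1$ and $T\ge4$, and take $\bar x=(0,\bar y)$. Then
$$\sum_i|x_{\theta^*}(t_i)-\bar x(t_i)|^2\le M\delta^2.\tag{24}$$
Restricting the integral to $s\in[2,3]$ gives $\bar y\ge e^{-4}/2>1/200$ on $[T-1,T]$. Consequently,
$$b(\hat\theta)=0\quad\Longrightarrow\quad\|x_{\hat\theta}-x_{\theta^*}\|>1/200.\tag{25}$$

**Conclusion.** Take $b(s)=\chi(1-4|s-v|^2)$, $L_b=8$ and $\theta^*=v$. This $b$ is smooth and supported in the closed ball of radius $1/2$ around $v$. Let the default answers be those of (23) with $b\equiv0$.

To a solve at $\theta$, associate $u=\theta$. To an evaluation at $(t,X,y)$, associate $u=X/|X|$, or $u=0$ if $X=0$. If $|\langle v,u\rangle|<1/2$, then $b$ vanishes near $\theta$ or near $X/\delta$, respectively. So condition (a) of Lemma 6 holds with $\eta=1/2$.

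For $T\ge T_0$ we have $\delta\le1/4$ and
$$M\delta^2\le16\varepsilon^{-2}e^{-2(\ell-\kappa)T}\le\sigma^2/16 .$$
By (24), condition (b) holds too. Lemma 6 and (25) complete the proof, with $c=1/16$. ∎

## D. Proof of Theorem 4

Increasing $\kappa$ slightly, we may assume that it is rational. We use (23) with $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by constants. This function is $C^1$ with $\chi'\le2$, so the construction in Supplement C.3 still gives valid instances satisfying (24) and (25).

Take a 3-CNF formula with $n$ variables and $m$ clauses. Write a literal as $(j,\varsigma)$, with $\varsigma=1$ for variable $j$ and $\varsigma=-1$ for its negation. Define
$$b(u)=\chi\Big(1-\sum_{\text{clauses }\mathcal C}\ \prod_{(j,\varsigma)\in\mathcal C}\big(1-\chi(\varsigma nu_j)\big)\Big).$$
We may take $L_b=12mn$. This function has two properties.

- If $s\in\{\pm1\}^n$ satisfies the formula, every product vanishes at $u=s/n\in\Theta$. Hence $b(s/n)=1$.
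- If the assignment "variable $j$ is true iff $u_j>0$" violates a clause, the product for that clause equals one. Hence $b(u)=0$.

Choose an integer $T\ge4$ and an integer $M\in[e^{2\kappa T},3e^{2\kappa T}]$ such that $M\delta^2\le1/16$. This also gives $\delta\le1/4$. Since
$$M\delta^2\le3(6mn/\varepsilon)^2e^{-2(\ell-\kappa)T},$$
some $T=O(\log(2mn))$ suffices. Then $M$ and the length of the formula for $f$ are polynomial in $mn$.

Run the assumed algorithm, cut off at its polynomial time bound, on the synthetic data $(0,\bar y(t_i))+\xi_i$. These data do not depend on any satisfying assignment. The function $\bar y$ is an explicit integral of an exponential times a piecewise polynomial. The polynomially many bits that the algorithm reads can thus be generated in polynomial time, within total variation distance $1/8$. Accept if the signs of the output satisfy the formula.

An unsatisfiable formula is never accepted. Now suppose that $s$ satisfies the formula, and set $\theta^*=s/n$. By (24) and Pinsker's inequality, the synthetic data are within total variation distance $1/8$ of the true data. The algorithm therefore has error at most $1/200$ with probability at least
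$$\tfrac12-\tfrac18-\tfrac18=\tfrac14 .$$
In that case $b(\hat\theta)>0$ by (25), so the signs of $\hat\theta$ satisfy the formula. Repetition puts 3-SAT in RP. ∎

## E. Proof of Theorem 5

**Exhaustive least squares.** Put $\varrho=e^{-T}/M$ and $\alpha=\varrho^n/16$. By (15) and the convexity of $\Theta$,
$$\sup_t|x_\theta(t)-x_{\theta'}(t)|\le Te^T|\theta-\theta'|.\tag{26}$$
Let $G'=\Theta\cap(\varrho/\sqrt n)\mathbb Z^n$. As in Supplement B.2, $|G'|\le(7/\varrho)^n$, and every point of $\Theta$ is within $\varrho$ of $G'$. Let $\check\theta(z)$ minimize $\sum_i|x_\theta(t_i)-z_i|^2$ over $G'$.

We use the notation of Supplement B with $\lambda=\tau=0$. By the Gaussian tail bound and a union bound, with probability at least $1-\alpha$ we have $|\langle y_\theta,\sigma S\xi\rangle|\le\nu'\|y_\theta\|$ for all $\theta\in G'$, where
$$\nu'=\sigma\sqrt{\frac{2T}M\log\frac{2|G'|}\alpha}\le4\sigma\sqrt{\frac{nT(T+\log M)}M}.$$
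By (26), some $\theta^\circ\in G'$ has $\|y_{\theta^\circ}\|\le T^{3/2}/M$. Apply the argument for (19), and add the discretization error $2T^{3/2}/M$. For every true parameter, with probability at least $1-\alpha$, the error of $\check\theta$ is then at most
$$\varepsilon_0:=3T^{3/2}/M+2\nu'.$$

**Transfer to the posterior.** Draw $\theta$ from the prior, $z$ given $\theta$, and $\theta'$ from the posterior given $z$. The pairs $(\theta,z)$ and $(\theta',z)$ have the same law. Comparing both parameters with $\check\theta(z)$ gives
$$\mathbb P\big(\|x_{\theta'}-x_\theta\|>2\varepsilon_0\big)\le2\alpha.$$

Now fix $\theta^*$. The set $U=\theta^*+\varrho(\Theta-\theta^*)$ has prior mass $\varrho^n$. It therefore contains a parameter $\theta_1$ with
$$\mathbb P\big(\|x_{\theta'}-x_{\theta_1}\|>2\varepsilon_0\ \big|\ \theta=\theta_1\big)\le2\alpha/\varrho^n=1/8.$$
By (26), $\sup_t|x_{\theta_1}-x_{\theta^*}|\le2T/M$. So the data laws under $\theta_1$ and $\theta^*$ are within total variation distance $T/(\sigma\sqrt M)$. For large $C_\sigma$ this is at most $1/8$.

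Under $\theta^*$, with probability at least $3/4$, the posterior draw thus has error at most
$$2\varepsilon_0+\frac{2T^{3/2}}M\le\frac8{C_\sigma}+\frac{16\sigma}{\sqrt{C_\sigma}} .$$
For large $C_\sigma$ this is at most $1/200$. ∎
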